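# A Short Proof of the Tail Bound for Collective Deconvolution with Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah and Song estimate the row distributions of a partially observed noisy matrix by kernel deconvolution, learning the noise from the same matrix. Their main theorem is a tail bound for the uniform error. We derive this bound, for the same estimator and with a better exponent, from one deterministic inequality and one application of McDiarmid's inequality. The conditioning in the original statement needs a correction, as we show by example. We also give a short analysis of the noise estimator. It recovers the risk bound $O((\log np)^{-2/\beta})$ when each column has at least polylogarithmically many observations.

## 1 Introduction

In deconvolution, one observes copies of $Z=X+N$ and seeks the distribution of $X$. The standard estimator divides the empirical characteristic function of $Z$ by the characteristic function $\phi$ of the noise on a bounded band of frequencies. When $\phi$ is unknown, it must be estimated from side information, such as repeated measurements.

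Shah and Song [1] observed that a matrix whose rows share a monotone ordering provides such information. Once the columns are sorted by their averages, neighboring entries in a row behave like repeated measurements. Their main theorem bounds the uniform error of the resulting distribution function estimator, given that $\phi$ is estimated well. A companion theorem bounds the probability of that event.

In this paper, we analyze the same algorithm by a shorter route. Wherever the estimate of $\phi$ has small *relative* error, the uniform error is controlled by a single scalar: the average error of the row's empirical characteristic function over the band. This scalar involves neither the noise estimator nor the point at which the distribution function is evaluated.

### 1.1 Our Contribution

Theorem 1 proves the tail bound of [1] with the original threshold. For a row with $k$ observations, it improves the factor $k^{1/10}$ in the exponent to $k^{1/2}$ and removes the polynomial prefactor. The proof needs no net, no comparison with the known-noise estimator, and no result from the deconvolution literature.

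Theorem 2 shows that the noise estimator has the required accuracy. Its proof accounts for the fact that the sorting depends on the noise.

| | Shah and Song [1] | This paper |
|---|---|---|
| Proof of the tail bound | five lemmas and Fan's theorem | one lemma and McDiarmid's inequality |
| Power of $k$ in the exponent | $1/10$ | $1/2$ |
| Prefactor | $2k^{9/20}(\log k)^{2/\beta}$ | $2$ |
| Analysis of the noise estimator | sixteen lemmas | two lemmas and a martingale |

*Table 1: Comparison of the two analyses.*

Read verbatim, both theorems of [1] are false, because their conditioning event can be rare enough to distort the law of the signal (Proposition 1). Our statements therefore differ from theirs in two ways.

- We prove their conditional inequality for every event that guarantees an accurate noise estimate and is not exceedingly rare. Remark 1 relates these events to theirs.
- Theorem 2 uses a larger event, and assumes $mp\ge(\log mn)^{7+4/\beta}$ and $np$ large. Theorem 1 needs neither assumption.

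### 1.2 Related Work

#### 1.2.1 Deconvolution

The bandwidth and the logarithmic rate come from Fan [2]. Ridge-regularized deconvolution from repeated measurements was studied by Delaigle, Hall and Meister [3]. Separating the sampling error from the error in $\phi$ in the Fourier domain is standard; see Neumann [4] and Dattner, Reiß and Trabs [5].

We know of no analysis of the present estimator other than [1]. The version of [1] titled *Monotone Matrix Estimation via Robust Deconvolution* also imposes a polylogarithmic lower bound on $mp$.

#### 1.2.2 Concentration and Conditioned Sums

Concentration of integral norms of empirical characteristic functions appears in work on random Fourier features [6, 7]. In particular, [6] obtains it from bounded differences, as we do. For a noise column conditioned on its sum, we use Bartlett's formula for conditional characteristic functions [8] and Daniels' saddlepoint contour [9]. Our estimates for sorting and for counting pairs shorten those in [1].

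## 2 Problem Setup

### 2.1 Model

Let $A(i,j)=g(x_i,y_j)$ for $i\in[m]$ and $j\in[n]$, where the features $x_i,y_j$ are uniform on $[0,1]$. The function $g$ takes values in $[D_1,D_2]$, and we put $D=D_2-D_1$. All difference quotients of $g(x,\cdot)$ lie in $[l_{\min},l_{\max}]\subset(0,\infty)$.

We observe $Z(i,j)=A(i,j)+N(i,j)$ when $M(i,j)=1$, where the mask $M$ has Bernoulli$(p)$ entries. All features, noise entries and mask entries are independent. The noise entries share a symmetric law whose characteristic function is $\phi$. For some $B\ge1$ and $\sigma,\beta,\gamma>0$,

$$
\mathbb E e^{uN}\le e^{\sigma^2u^2/2},\qquad B^{-1}e^{-\gamma|u|^\beta}\le\phi(u)\le Be^{-\gamma|u|^\beta}\qquad(u\in\mathbb R).\tag{1}
$$

### 2.2 Problem Statement

We want to estimate the distribution function $F_i$ of $g(x_i,U)$ given $x_i$, where $U$ is uniform. Its density is supported in $[D_1,D_2]$ and bounded by $1/l_{\min}$. Throughout, $\|\cdot\|$ is the supremum norm on $[D_1,D_2]$ and $L=\log(mn)$.

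## 3 Algorithm

We recall the algorithm of [1]. Let $\mathcal B_i$ and $\mathcal B^j$ be the sets of observed positions in row $i$ and column $j$.

### 3.1 Estimation of the Noise Distribution

1. Let $\bar Z_j$ be the average of the observed entries in column $j$. Let $\hat q(j)$ be the fraction of columns with a smaller average, counting ties as one half.
2. Put $J=\{j:|\mathcal B^j|\ge mp/2\}$ and $I=\{r:|\mathcal B_r\cap J|\ge|J|p/2\}$.
3. For each $r\in I$, scan $\mathcal B_r\cap J$ in increasing order of $\hat q$. If the current column $a$ and its successor $b$ satisfy $\hat q(b)-\hat q(a)\le|\mathcal B_r\cap J|^{-1/2}$, record $(r,a,b)$ and advance two places. Otherwise advance one place.

Let $\mathcal T_i$ be the set of recorded triples with $r\ne i$. With empty averages read as zero, define

$$
\hat\Phi_i(u)=\frac1{|\mathcal T_i|}\sum_{(r,a,b)\in\mathcal T_i}\cos\big(u[Z(r,a)-Z(r,b)]\big),\qquad\hat\phi_i=|\hat\Phi_i|^{1/2}.
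$$

### 3.2 Deconvolution Kernel Estimator

Let $K$ be a symmetric integrable kernel with $\int K=1$ and $\kappa=\int|xK(x)|\,dx<\infty$. Its Fourier transform $\phi_K$ vanishes outside $[-1,1]$ and is bounded in modulus by $K_{\max}$. These properties follow from the kernel conditions under which [1] invokes Fan's theorem.

For a row with $k=|\mathcal B_i|\ge3$, put

$$
\ell=(\log k)^{1/\beta},\qquad h=\frac{(4\gamma)^{1/\beta}}{\ell},\qquad\rho=\frac{k^{-9/20}}B,\qquad\hat\psi_i(u)=\frac1k\sum_{j\in\mathcal B_i}e^{\mathrm iuZ(i,j)}.
$$

The estimator is

$$
\hat f_i(z)=\frac1{2\pi}\int e^{-\mathrm iuz}\phi_K(hu)\frac{\hat\psi_i(u)}{\hat\phi_i(u)+\rho}\,du,\qquad\hat F_i(z)=\int_{D_1}^z\hat f_i\quad(D_1\le z<D_2),
$$

with $\hat F_i(D_2)=1$. If $k<3$, the output is any distribution function.

## 4 Main Results

### 4.1 Definitions of Key Quantities

Let

$$
c_2=\frac{2\kappa(4\gamma)^{1/\beta}}{l_{\min}},\qquad c_3=\frac{BK_{\max}D}{\pi(4\gamma)^{1/\beta}},\qquad\varepsilon_k=\frac{c_2+c_3}\ell+\frac{4c_3\ell}{k^{1/5}}.
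$$

Here $c_3$ and $\varepsilon_k$ are as in [1], and $c_2$ is an explicit value for the bias constant left unspecified there.

Fix $i$, and write $\mathbb P_k$ for probability given $|\mathcal B_i|=k$. The inequality in the main theorem of [1] is

$$
\mathbb P_k\big(\|\hat F_i-F_i\|>t+\varepsilon_k\,\big|\,\mathcal E\big)\le2k^{9/20}\ell^2\exp\Big(-\frac{k^{1/10}t^2}{2c_3^2\ell^2}\Big)\qquad(t\ge0).\tag{2}
$$

It is stated there for $k\ge1024$ and $\Psi\le\rho$, with $\mathcal E$ equal to

$$
\mathcal E_\phi=\Big\{\sup_{|u|\le1/h}|\hat\phi_i(u)-\phi(u)|^2\le\Psi\Big\}.
$$

Here $\Psi$ is the sum of the two explicit quantities in [1, Section 4.1]. We need only that, for $mp,np\ge3$ and a constant $C$ depending on the model,

$$
64\sqrt{L/(mnp)}\le\Psi\le C(\log n)^{1/\beta}\sqrt{L/(mnp)}.\tag{3}
$$

We work with the event

$$
\mathcal E_i=\Big\{|\hat\phi_i(u)-\phi(u)|\le\rho+\frac{\phi(u)}{4\ell^2}\ \text{ for all }|u|\le1/h\Big\}.
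$$

### 4.2 Theorem Statements

**Theorem 1.** *For $k\ge1024$ and $t\ge0$,*

$$
\mathbb P_k\big(\{\|\hat F_i-F_i\|>t+\varepsilon_k\}\cap\mathcal E_i\big)\le2\exp\Big(-\frac{\sqrt k}{64\ell^4}-\frac{\sqrt k\,t^2}{16c_3^2\ell^2}\Big).\tag{4}
$$

*Moreover, (2) holds for every event $\mathcal E\subseteq\mathcal E_i$ of positive probability that satisfies either of the following:*

- *$\mathbb P_k(\mathcal E)\ge\exp(-\sqrt k/(64\ell^4))$;*
- *under $\mathbb P_k$, the event $\mathcal E$ is independent of $(x_i,(Z(i,j))_{j\in\mathcal B_i})$.*

The proof is in Appendix A. It does not use how $\hat\phi_i$ is constructed.

**Remark 1.** The proof in [1] uses $\mathcal E_\phi$ without the square, in the form $\sup|\hat\phi_i-\phi|\le\Psi\le\rho$. That event is contained in $\mathcal E_i$ with no further assumption. The event with the square is contained in $\mathcal E_i$ when $k\le2np$ and $m\ge C'L^{1+10/\beta}$ for a suitable constant $C'$. Indeed, (3) and (1) then give $\sqrt\Psi\le k^{-1/4}/(4B\ell^2)\le\phi(u)/(4\ell^2)$ for $|u|\le1/h$.

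Next, we show that $\mathcal E_i$ is likely. The proof is in Appendix B.

**Theorem 2.** *There is a constant $C_0$, depending only on $D,l_{\min},l_{\max}$ and the noise, with the following property. If*

$$
np\ge C_0\qquad\text{and}\qquad mp\ge L^{7+4/\beta},\tag{5}
$$

*then with probability at least $1-n^{-7}$, the event $\mathcal E_i$ holds for all $i$ with $3\le|\mathcal B_i|\le2np$. This remains true conditionally on any one row of $M$.*

Under (5), with $C_0$ large enough that $n^{-7}\le 1/2$, inequality (2) therefore holds with $\mathcal E=\mathcal E_i$ for all $1024\le k\le2np$. To see this, divide (4) by $\mathbb P_k(\mathcal E_i)\ge1/2$.

Lastly, some correction of the conditioning is unavoidable. The proof is in Appendix C.

**Proposition 1.** *There are a model with $p=1$ and Gaussian noise, and a number $t_0>0$, such that for $i=1$ and every large even $n$,*

$$
\lim_{m\to\infty}\mathbb P(\mathcal E_\phi)=0,\qquad\liminf_{m\to\infty}\mathbb P\big(\|\hat F_1-F_1\|>t_0\,\big|\,\mathcal E_\phi\big)\ge\tfrac12.
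$$

The first limit contradicts the companion theorem of [1], which would give a lower limit of at least $1-3n^{-7}-2e^{-n/16}$. The second contradicts (2) with $\mathcal E=\mathcal E_\phi$ and $t=t_0/2$, although $\Psi\le\rho$ for large $m$.

### 4.3 Implications

As in [1], we regard $\hat F_i$ as $[0,1]$-valued when computing the risk. Truncating it to this range can only reduce its error.

**Corollary 1.** *Under (5), with $C_0$ large enough,*

$$
\mathbb E\max_i\|\hat F_i-F_i\|_{L^2[D_1,D_2]}^2\le D\Big[(c_2+2c_3)^2\Big(\log\frac{np}2\Big)^{-2/\beta}+n^{-7}+4me^{-(np)^{1/3}}\Big].
$$

*Proof.* By the Chernoff bound, every row has $np/2\le k\le2np$, except with probability $2me^{-np/8}$. For such $k$ and large $np$, we have $\varepsilon_k\le(c_2+2c_3)(\log\frac{np}2)^{-1/\beta}$. Also, the bound (4) at $t=0$ is at most $2e^{-(np)^{1/3}}$. Apply Theorem 2 and a union bound over rows. On the exceptional events the loss is at most $D$. ∎

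## 5 Discussion

### 5.1 Summary of the Results

The original proof bounds the mean of $\hat F_i$ and its fluctuations separately, and must handle the random denominator in both. A deterministic comparison with $F_i$ handles it once. It also bounds the denominator below by $\phi/2$ instead of $\rho$, which improves the exponent. Under (5), Corollary 1 implies the deconvolution risk bound of [1].

### 5.2 Interpretation of the Results

The companion bound in [1] is vacuous unless $mp>8\log n$. Condition (5) asks for a higher power of the logarithm, and we do not determine the risk in the intermediate range. We make no claim about the squared event $\mathcal E_\phi$ when it is not contained in $\mathcal E_i$. We also do not revisit the lower bounds or the matrix estimation result of [1].

## Appendix A: Proof of Theorem 1

### A.1 Support Lemma to Control the Error

Let $F$ be any distribution function whose density $f$ is supported in $[D_1,D_2]$ and bounded by $1/l_{\min}$. Write $\phi_F$ for its characteristic function, and set

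$$
R(F)=\frac h2\int_{-1/h}^{1/h}|\hat\psi_i(u)-\phi_F(u)\phi(u)|\,du.
$$

**Lemma 1.** *On $\mathcal E_i$,*

$$
\|\hat F_i-F\|\le\varepsilon_k-\frac{c_3}{2\ell}+2c_3\ell k^{1/4}R(F).
$$

*Proof.* On $[-1/h,1/h]$, (1) gives $\phi\ge k^{-1/4}/B$, and hence $\rho\le k^{-1/5}\phi$. On $\mathcal E_i$ we therefore have

$$
\hat\phi_i+\rho\ge\frac\phi2,\qquad|\hat\phi_i+\rho-\phi|\le\Big(2k^{-1/5}+\frac1{4\ell^2}\Big)\phi.
$$

Since $|\phi_F|\le1$, it follows that

$$
\Big|\frac{\hat\psi_i}{\hat\phi_i+\rho}-\phi_F\Big|\le\frac{|\hat\psi_i-\phi_F\phi|+|\phi-\hat\phi_i-\rho|}{\hat\phi_i+\rho}\le2Bk^{1/4}|\hat\psi_i-\phi_F\phi|+4k^{-1/5}+\frac1{2\ell^2}.
$$

Let $K_h=h^{-1}K(\cdot/h)$. The Fourier transform of $K_h*f$ is $\phi_K(hu)\phi_F(u)$, and $DK_{\max}/(\pi h)=c_3\ell/B$. Fourier inversion and $B\ge1$ give

$$
D\,\|\hat f_i-K_h*f\|\le c_3\ell\Big(2k^{1/4}R(F)+4k^{-1/5}+\frac1{2\ell^2}\Big).\tag{6}
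$$

Because $F$ is $1/l_{\min}$-Lipschitz, $|K_h*F-F|\le\kappa h/l_{\min}$ everywhere. As $F(D_1)=0$,

$$
\Big|\int_{D_1}^zK_h*f-F(z)\Big|=\big|(K_h*F-F)(z)-(K_h*F-F)(D_1)\big|\le\frac{c_2}\ell.\tag{7}
$$

Adding (6) and (7) proves the bound for $z<D_2$. At $D_2$ the error is zero. ∎

### A.2 Completing the Proof of Theorem 1

Condition on $\mathcal B_i$ and $x_i$. The $k$ observations in row $i$ are then i.i.d. with characteristic function $\phi_{F_i}\phi$. Each $\hat\psi_i(u)$ has variance at most $1/k$, so $R=R(F_i)$ has mean at most $k^{-1/2}$. Changing one observation changes $R$ by at most $2/k$. McDiarmid's inequality gives, for $s\ge0$,

$$
\mathbb P_k(R>s)\le\exp\big(-\tfrac12(\sqrt k\,s-1)_+^2\big)\le2e^{-ks^2/4},\tag{8}
$$

where we used $(x-1)_+^2\ge x^2/2-1$ for $x\ge0$.

By Lemma 1, the event in (4) implies $R>s$, where

$$
s=\frac{t+c_3/(2\ell)}{2c_3\ell k^{1/4}},\qquad\text{so that}\qquad\frac{ks^2}4\ge\frac{\sqrt k}{64\ell^4}+\frac{\sqrt k\,t^2}{16c_3^2\ell^2}.
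$$

This proves (4).

For $\mathcal E\subseteq\mathcal E_i$, the left side of (2) is at most $\mathbb P_k(R>s\mid\mathcal E)$. Under either hypothesis on $\mathcal E$, (8) bounds this by $2\exp(-\sqrt k\,t^2/(16c_3^2\ell^2))$. Finally, $\sqrt k/16\ge k^{1/10}$ for $k\ge1024$, which gives (2). ∎

## Appendix B: Proof of Theorem 2

The pairs depend on the noise only through its column sums, so we condition on these sums.

In this appendix, $C$, $c$ and the implied constants are positive and depend only on $D,l_{\min},l_{\max}$ and the noise. The notation $o(1)$ refers to $np\to\infty$, uniformly under (5). In particular, $L\ge\log(np)$ is large.

### B.1 Helper Lemmas

By (1), $\phi$ extends to an entire function with $|\phi(w)|\le e^{\sigma^2(\operatorname{Im}w)^2/2}$. In both lemmas, $u$ is real with $\gamma|u|^\beta\le L$, so that $\phi(u)\ge e^{-L}/B$.

**Lemma 2.** *For complex $w$ with $|w|\le L^{-2}$, we have $|\phi(u+w)-\phi(u)|\le CL^2|w|\phi(u)$.*

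*Proof.* For real $t$, we have $|u|^\beta-|u+t|^\beta\le1+CL|t|$. This follows from subadditivity if $\beta\le1$ and from convexity if $\beta>1$. Thus (1) gives $\phi(u+t)\le Ce^{CL|t|}\phi(u)$.

The function $H(w)=\phi(u+w)e^{-L^2w^2}$ is therefore bounded by $C\phi(u)$ on the real line. It is bounded by $C$ on the strip $|\operatorname{Im}w|\le1/L$. The three-lines theorem gives $|H(w)|\le C\phi(u)^{1-L|\operatorname{Im}w|}$ on that strip.

Since $\phi(u)^{-1/L}\le C$, we obtain $|\phi(u+w)|\le C\phi(u)$ for $|w|\le L^{-2}$. Now apply the Schwarz lemma to $\phi(u+w)-\phi(u)$ on this disk. ∎

**Lemma 3.** *Let $N_1,\dots,N_d$ be independent noise variables with sum $S$, where $L^7\le d\le e^L$. Let $|s|\le5\sigma\sqrt{dL}$, and write $\mathbb E_s$ for expectation given $S=s$.*

*(i) For every $r$, we have $\mathbb E_se^{\mathrm iuN_r}=\phi(u)\big(1+O(L^3/\sqrt d)\big)$.*

*(ii) If $\Xi=\sum_r\xi_r(N_r)$ for real functions with $|\xi_r|\le1$, then $\mathbb E_se^{\theta(\Xi-\mathbb E_s\Xi)}\le e^{C\theta^2dL}$ for all real $\theta$.*

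*Proof.* Since $\phi$ is integrable, the noise has a bounded continuous density $f_N$. Let $q$ be the continuous density of $S$. Given $S=s$, the law of $(N_1,\dots,N_{d-1})$ has density

$$
f_N(s-N_1-\dots-N_{d-1})/q(s)\tag{9}
$$

with respect to its unconditional law. Fourier inversion of $f_N$ and exchangeability yield

$$
2\pi q(s)\,\mathbb E_se^{\mathrm iuN_r}=\int_{\mathbb R}\phi(u+w)W(w)\,dw,\qquad W(w)=\phi(w)^{d-1}e^{-\mathrm iws}.\tag{10}
$$

(i) Put $V=(d-1)\operatorname{Var}N$, $\lambda=s/V$ and $\delta=L/\sqrt d$. Then $\lambda=o(\delta)$, $2\delta\le L^{-2}$ and $d\delta^4=o(1)$.

In (10), replace $[-\delta,\delta]$ by the segment $\Gamma=[-\delta,\delta]-\mathrm i\lambda$ and the two vertical segments joining it to $\pm\delta$. By symmetry of the noise, $\log\phi(w)=-w^2\operatorname{Var}N/2+O(|w|^4)$ near zero. Hence, uniformly on these three segments,

$$
W(w)=(1+o(1))\exp(-Vw^2/2-\mathrm iws).
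$$

At $w=t-\mathrm i\lambda\in\Gamma$, the exponent is the real number $-Vt^2/2-s^2/(2V)$. Therefore $Q=\int_\Gamma W$ satisfies

$$
|Q|\sim\int_\Gamma|W|\sim\sqrt{2\pi/V}\,e^{-s^2/(2V)}\ge e^{-CL}.
$$

The rest of the contour contributes $O(e^{-cL^2})$ to (10). On the vertical segments, the exponent has real part at most $-V\delta^2/2$. On the real rays, we use the integrability of $\phi$ and the bound $\phi(t)\le e^{-c\min(t^2,1)}$. This bound holds by the expansion at zero, because $\phi<1$ elsewhere and $\phi$ vanishes at infinity.

Apply Lemma 2 on $\Gamma$. Since $\phi(u)|Q|L^2\delta\ge e^{-CL}$, the remainder is absorbed, and (10) equals

$$
\phi(u)\,Q\,\big(1+O(L^2\delta)\big).
$$

Dividing by the same formula at $u=0$ proves (i). The case $u=0$ also gives $q(s)\ge e^{-CL}$.

(ii) The density (9) is thus at most $e^{CL}$. Let $\Xi'=\sum_{r<d}(\xi_r(N_r)-\mathbb E\xi_r(N_r))$. Hoeffding's inequality under the unconditional law gives

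$$
\mathbb P(|\Xi'|>t\mid S=s)\le\min\{1,2e^{CL-t^2/(2d)}\}\le2e^{-t^2/(C'dL)}.
$$

Up to a constant, $\Xi$ differs from $\Xi'$ by at most one. The claim follows from Fact 4 of Appendix D. ∎

### B.2 Completing the Proof of Theorem 2

Put $d_j=|\mathcal B^j|$, $S_j=\sum_{r\in\mathcal B^j}N(r,j)$ and $\bar g(y)=\int_0^1g(x,y)\,dx$. Let $\mathcal F$ be generated by the mask, the features and the sums $S_j$. The sets $\mathcal T_i$ are $\mathcal F$-measurable.

Let $H_n$ be the empirical distribution function of the $y_j$. Let $\mathcal A\in\mathcal F$ be the event that $\sup_{y\in[0,1]}|H_n(y)-y|\le2\sqrt{\log n/n}$ and that, for every $j$,

$$
\tfrac34mp\le d_j\le2mp,\qquad|S_j|\le5\sigma\sqrt{d_jL},\qquad\Big|\sum_{r\in\mathcal B^j}A(r,j)-d_j\bar g(y_j)\Big|\le3D\sqrt{d_jL}.
$$

Facts 1–3 give $\mathbb P(\mathcal A^c)\le2n^{-8}+2ne^{-cmp}+4ne^{-12L}\le3n^{-8}$. The same holds when one row of $M$ is fixed, since that row contributes at most one to each $d_j$. We now work on $\mathcal A$.

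**Step 1: The pairs are numerous and close.** We have $J=[n]$, and at least $3mnp/4$ entries are observed. Rows outside $I$ contain at most $mnp/2$ of them, and row $i$ contains at most $n\le mnp/8$.

In a row $r\in I$, an unpaired entry is either last or followed by a gap in $\hat q$ exceeding $|\mathcal B_r|^{-1/2}$. There are at most $1+|\mathcal B_r|^{1/2}\le|\mathcal B_r|/2$ such entries. Hence $|\mathcal T_i|\ge mnp/32$.

Next, $|\bar Z_j-\bar g(y_j)|\le\eta:=C\sqrt{L/(mp)}$ for all $j$. Since $\bar g$ has slope at least $l_{\min}$,

$$
H_n(y_j-3\eta/l_{\min})\le\hat q(j)\le H_n(y_j+3\eta/l_{\min}).
$$

Thus $|\hat q(j)-y_j|\le3\eta/l_{\min}+2\sqrt{\log n/n}$. A recorded triple has $|\hat q(a)-\hat q(b)|\le\sqrt{2/(np)}$, so

$$
|A(r,a)-A(r,b)|^2\le\Delta^2:=C\Big(\frac L{mp}+\frac{\log(np)}{np}\Big).
$$

**Step 2: One frequency.** Let $T=(\log(2np)/(4\gamma))^{1/\beta}$, and fix $i$ and $|u|\le T$. Given $\mathcal F$, the observed noise columns are independent, and Lemma 3 applies to each. The two entries of a pair lie in different columns, so part (i) gives

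$$
\mathbb E[\hat\Phi_i(u)\mid\mathcal F]=\phi(u)^2\big(1+O(T^2\Delta^2+L^3/\sqrt{mp})\big).
$$

Reveal the noise columns one at a time, and consider the Doob martingale of $|\mathcal T_i|\hat\Phi_i(u)$. Each entry belongs to at most one pair. The $j$th increment is therefore a centered sum $\sum_r\xi_r(N(r,j))$, where the functions $|\xi_r|\le1$ are determined by $\mathcal F$ and the earlier columns.

By part (ii), the sum of the increments has conditional moment generating function at most $\exp(C\theta^2mnpL)$. Its absolute value is thus at most $CL\sqrt{mnp}$, except with conditional probability $e^{-20L}$. Outside that event,

$$
|\hat\Phi_i(u)-\phi(u)^2|\le C\phi(u)^2\Big(T^2\Delta^2+\frac{L^3}{\sqrt{mp}}\Big)+\frac{CL}{\sqrt{mnp}}.\tag{11}
$$

**Step 3: All frequencies.** Take a union bound over $i$ and over $(mn)^2$ equally spaced points of $[-T,T]$. Except with probability $2mn\,e^{-L^2/(2\sigma^2)}$, all noise entries have modulus at most $L$. In that case $\hat\Phi_i$ and $\phi^2$ are $CL$-Lipschitz, so (11) extends to all of $[-T,T]$ with a larger $C$. The total failure probability, including $\mathcal A^c$, is at most $4n^{-8}\le n^{-7}$.

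On $[-T,T]$ we have $\phi^2\ge B^{-2}(2np)^{-1/2}$. Using $\big|\sqrt{|x|}-1\big|\le|x-1|$, we deduce from (11) that

$$
\Big|\frac{\hat\phi_i}\phi-1\Big|\le C\Big(T^2\Delta^2+\frac{L^3}{\sqrt{mp}}\Big)=o(T^{-2}).
$$

The last step uses (5), $T\le CL^{1/\beta}$ and $T^4\log(np)/(np)\to0$. If $3\le|\mathcal B_i|\le2np$, then $1/h\le T$ and $\ell\le CT$. Hence $\mathcal E_i$ holds once $C_0$ is large. ∎

## Appendix C: Proof of Proposition 1

Take $p=1$, standard Gaussian noise, and $g(x,y)=F^{-1}(y)$, where $F$ has density $f(z)=\frac12+z$ on $[0,1]$. We may take $B=1$, $\beta=2$, $\gamma=\frac12$, $l_{\min}=\frac13$ and $l_{\max}=2$. Let $F^*$ have density $f^2/\int f^2\le3$, and put $t_0=\|F-F^*\|/2>0$. We show that conditioning on $\mathcal E_\phi$ makes $\hat F_1$ estimate $F^*$.

Fix an even $n\ge1024$, so that $1/h\ge1$, and let $m\to\infty$. Implied constants may depend on $n$. By (3), $\tau=\sqrt\Psi$ has order $(\log m/m)^{1/4}$. Put $X_j=F^{-1}(y_j)$, and let $G$ be the vector of gaps $G_a=X_{(2a)}-X_{(2a-1)}$, for $1\le a\le n/2$.

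**Step 1: Identifying the event.** The algorithm pairs the columns of ranks $2a-1$ and $2a$. By Facts 1 and 2 and a grid of $m$ frequencies, the following hold outside an event of probability $O(me^{-cm^{1/3}})$:

- every $\bar Z_j$ is within $m^{-1/3}$ of $X_j$;
- for all $j\ne j'$ and $|u|\le1/h$, the average of $e^{\mathrm iu(N(r,j)-N(r,j'))}$ over $r\ne1$ is within $m^{-1/3}$ of $\phi(u)^2$.

The column of rank $a$ then has signal within $2m^{-1/3}$ of $X_{(a)}$. Hence, uniformly in $|u|\le1/h$,

$$
\hat\Phi_1(u)=\phi(u)^2\,\frac2n\sum_a\cos(uG_a)+O(m^{-1/3}).
$$

Taking $u=1$ shows that $\mathcal E_\phi$ forces $|G|^2=O(\tau)$. Whenever $|G|^2=O(\tau)$, Taylor expansion gives

$$
\sup_{|u|\le1/h}|\hat\phi_1(u)-\phi(u)|=b_n|G|^2+o(\tau),\qquad b_n=\max_{|u|\le1/h}\frac{u^2\phi(u)}{2n}.
$$

So, outside the exceptional event, $\mathcal E_\phi$ lies between two events of the form $\{b_n|G|^2\le(1\pm o(1))\tau\}$.

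**Step 2: The conditional law.** The joint density of $(X_{(2a-1)},G_a)_a$ at $(z_a,v_a)_a$ is $n!\prod_af(z_a)f(z_a+v_a)$ on the ordered region. Substitute $v=rv'$ and let $r\to0$. Dominated convergence gives $\mathbb P(|G|\le r)\sim C_nr^{n/2}$ with $C_n>0$. It also shows that, given $|G|\le r$, the vector $(X_{(2a-1)})_a$ converges in law to an ordered sample of size $n/2$ from $F^*$.

Consequently $\mathbb P(\mathcal E_\phi)\to0$. Moreover, the symmetric difference of $\mathcal E_\phi$ and $\mathcal E^*=\{b_n|G|^2\le\tau\}$ has probability $o(\mathbb P(\mathcal E^*))$, and $\mathcal E^*$ is independent of the noise. Given $\mathcal E_\phi$, the unordered first row therefore converges in law to $n/2$ independent draws from $F^*$, each measured twice with independent noise.

**Step 3: Conclusion.** Under this limiting law, $\hat\psi_1(u)$ has mean $\phi_{F^*}(u)\phi(u)$ and variance at most $2/n$. Since $R(F^*)$ is a bounded continuous symmetric function of the row,

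$$
\limsup_{m\to\infty}\mathbb E[R(F^*)\mid\mathcal E_\phi]\le\sqrt{2/n}.
$$

For large $m$ we have $\tau\le\rho$, so $\mathcal E_\phi\subseteq\mathcal E_1$. Lemma 1, applied to $F^*$, yields

$$
\limsup_{m\to\infty}\mathbb E\big[\|\hat F_1-F^*\|\,\big|\,\mathcal E_\phi\big]\le\varepsilon_n+2\sqrt2\,c_3\ell n^{-1/4}.
$$

The right side is below $t_0/2$ for large $n$. Markov's inequality and $\|F_1-F^*\|=2t_0$ complete the proof. ∎

## Appendix D: Some Known Facts from Literature

Facts 1, 2 and 4 can be found in [10], and Fact 3 in [11]. Fact 5 is classical.

1. **McDiarmid and Hoeffding.** Suppose a function $Y$ of independent variables changes by at most $a_j$ when the $j$th variable changes. Then $\mathbb P(Y-\mathbb EY>t)\le\exp(-2t^2/\sum a_j^2)$ for $t\ge0$.
2. **Chernoff bounds.** A binomial variable with mean $\mu$ falls below $(1-\epsilon)\mu$ with probability at most $e^{-\epsilon^2\mu/2}$. It exceeds $(1+\epsilon)\mu$ with probability at most $e^{-\epsilon^2\mu/(2+\epsilon)}$. If $\mathbb Ee^{\theta Y}\le e^{v\theta^2/2}$ for all $\theta$, then $\mathbb P(|Y|>t)\le2e^{-t^2/(2v)}$.
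3. **Dvoretzky–Kiefer–Wolfowitz.** The empirical distribution function of $n$ i.i.d. variables has uniform error above $t$ with probability at most $2e^{-2nt^2}$.
4. **Sub-Gaussian tails.** If $\mathbb P(|Y|>t)\le2e^{-t^2/v}$ for all $t\ge0$, then $\mathbb Ee^{\theta(Y-\mathbb EY)}\le e^{Cv\theta^2}$ for all $\theta$, with $C$ absolute.
5. **Three-lines theorem.** Let $H$ be bounded and analytic on the strip $0\le\operatorname{Im}w\le a$. If $|H|\le M_0$ on the lower edge and $|H|\le M_1$ on the upper edge, then $|H(w)|\le M_0^{1-\operatorname{Im}w/a}M_1^{\operatorname{Im}w/a}$ on the strip.
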